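# The Chebyshev–Halley Method with Arbitrary Regularization: Lower Bounds and Exact Rates for Stable Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized Chebyshev–Halley method adds a third-order correction to a regularized Newton step, and it has been reported to attain the rate $O(k^{-5})$ without acceleration. We study what any choice of its regularization parameters can achieve on convex functions with an $L$-Lipschitz third derivative, in unrestricted dimension. For each $N$, we construct one function on which every nonnegative parameter sequence leaves an error $\Omega(LD^4N^{-7/2})$ at all of the first $N$ iterates, where $D$ bounds the diameter of the initial level set. The parameters may be chosen with full knowledge of the function, and descent is not required. The exponent $7/2$ is exact on the subclass with Hessians that agree up to a factor $3/2$ and initial error at most $LD^4$. For $\mu$-strongly convex functions with condition number at most $3/2$, the best parameters need $\Theta((LR^2/\mu)^{1/5})$ steps in the worst case to halve a large initial distance $R$. Newton's method converges linearly at an absolute rate on both subclasses, so the slowdown is caused by the correction.

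**Keywords:** Chebyshev–Halley method; quadratic regularization; lower bound; Hessian stability; global convergence

**MSC:** 49M37; 90C25; 90C30; 68Q25

## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and has a Lipschitz continuous third derivative.

In high dimension, the optimal rate of third-order methods for (1) is $k^{-5}$. The lower bound appears in [2,3], and accelerated methods attain it [4,5]. A simpler approach regularizes Newton's method by a power of the gradient norm [6,7]. Doikov, Mishchenko and Nesterov [8] showed that this gives the rate $O(k^{-3})$ for (1). Xiao, Zhang and Gao [1] added a Chebyshev correction to this step. They stated the rate $O(k^{-3})$ for the power $2/3$ and the rate $O(k^{-5})$ for the power $4/5$.

A related line of research asks how much can be gained by tuning a scalar parameter alone. Stepsize schedules accelerate gradient descent [9], and their limits are established in [10–12]. In those lower bounds the schedule is fixed first, and the function is built against it. Cartis, Gould and Toint [13] give slow examples for broad classes of second-order methods on nonconvex problems. We know of no published bound stronger than $\Omega(k^{-5})$ that covers all parameter choices in the iteration of [1].

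Here the function is fixed first, and the parameters are chosen afterwards. We prove three results.

- No parameter sequence guarantees a dimension-free rate better than $k^{-7/2}$ (Theorem 1). In particular, the $O(k^{-5})$ statement of [1] is false and cannot be repaired by retuning.
- If the Hessians agree up to a factor $3/2$ and the initial error is at most $LD^4$, suitable parameters attain $k^{-7/2}$ (Theorem 2). The example of Theorem 1 belongs to this class.
- If the condition number is at most $3/2$, the worst-case cost of halving a large initial distance with the best parameters is of order $(LR^2/\mu)^{1/5}$ (Theorem 3). Newton's method needs at most five steps.

Our examples are quadratics with small oscillations. On a long step, the correction turns an oscillation into a large displacement of a previously unused coordinate, and that coordinate starts a new hard problem. Passing to unused coordinates is standard in lower bounds [2,3], and Ma and Chen [10] do so after selected long gradient steps. In our construction the correction performs this passage, for all parameter sequences at once.

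Section 2 states the assumptions and the method. Section 3 proves the lower and upper bounds. Section 4 collects the conclusions.

## 2. Chebyshev–Halley Method with Arbitrary Regularization

Norms are Euclidean or induced, and $\|u\|_A^2=\langle Au,u\rangle$. We write $x^*$ for a minimizer and $f^*=f(x^*)$. The letters $c,C$ and the notation $O(\cdot)$ stand for positive absolute constants.

**Assumption 1.** The function $f$ is convex, and $\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption 2.** The set $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$, and $f(x_0)-f^*\le LD^4$.

**Assumption 3.** For all $x,y$, we have $0\prec\nabla^2f(x)\preceq\frac32\nabla^2f(y)$.

Apart from the bound on the initial error, Assumptions 1 and 2 are those of [1]. Assumption 3 is a global form of the Hessian stability of Karimireddy, Stich and Jaggi [14]. It does not restrict the condition number.

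The following is the iteration of [1] with the restriction on $\lambda_k$ removed.

> **Algorithm 1.** Given $x_0$, for $k=0,1,\dots$:
>
> 1. Choose any $\lambda_k\ge0$ and set $M_k=\nabla^2f(x_k)+\lambda_kI$.
> 2. Solve $M_ks_k^1=-\nabla f(x_k)$ and $M_ks_k^2=-\frac12\nabla^3f(x_k)[s_k^1,s_k^1]$.
> 3. Set $x_{k+1}=x_k+s_k^1+s_k^2$.

For a single step we omit $k$ and mark new values by $+$. With $g=\nabla f(x)$ and $A=\nabla^2f(x)$, Assumption 3 gives

$$\tfrac13\|s\|_A^2\le f(x+s)-f(x)-\langle g,s\rangle\le\tfrac34\|s\|_A^2. \tag{2}$$

Hence $f(x)-f^*\le\frac34\|g\|_{A^{-1}}^2$, while a Newton step lowers $f$ by at least $\frac14\|g\|^2_{A^{-1}}$. As in [14], each Newton step therefore multiplies the error by at most $2/3$.

We use two immediate properties of Algorithm 1.

*Scaling.* A step on $af(x/\beta)$ with parameter $\lambda$ is, in the variable $x/\beta$, a step on $f$ with parameter $\lambda\beta^2/a$.

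*Splitting.* Suppose the third-order Taylor polynomial at the current point is a sum of functions of disjoint groups of variables. Then the step acts on each group separately, with the same $\lambda$.

## 3. Convergence Analysis

### 3.1. A Function That Amplifies Long Steps

Fix an even $b\in C^\infty(\mathbb R)$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\zeta(u)=ub(u)$.

Take a rooted tree of depth $N$ in which each non-leaf node $\omega$ has children $\omega i$, indexed by the integers $5\le|i|\le K$. Every node carries a scalar $t_\omega$. Every non-leaf node also carries a vector $y_\omega=(y_{\omega,i})_i$. Let $X$ collect all these variables, let $\rho_\omega=(t_\omega^2+\|y_\omega\|^2)^{1/2}$, and define

$$G(X)=\tfrac12\|X\|^2+\theta\sum_{\omega\text{ non-leaf}}\phi_\omega,\qquad 
\phi_\omega=\sum_i b(t_\omega-i)\cos\!\Big(\rho_\omega+\frac{i\pi}2\Big)\big[\zeta(y_{\omega,i})+\zeta(t_{\omega i})\big].$$

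The function $\phi_\omega$ vanishes for $|t_\omega|\le3$, and at most four of its terms contribute at any point. Its derivatives of orders one to four are thus $O(1)$. The functions $\phi_\omega$ at even depths involve disjoint variables, as do those at odd depths. Therefore

$$\|\nabla^2G-I\|,\ \|\nabla^3G\|,\ \|\nabla^4G\|\le C\theta\le0.1 \tag{3}$$

for small $\theta>0$, uniformly in $N$ and $K$. The minimum is $G(0)=0$.

In each application below, the Hessian is bounded above and below, and the third derivative is bounded, independently of $K$. The first $N$ iterates then obey a bound independent of $K$ and of the parameters. We take $K$ larger than this bound plus $2$, and it plays no further role.

A node $\omega$ is *loaded with size $U$* if $|t_\omega|=U$ and all other variables of its subtree are zero. A later step is a *transfer* if it leaves a child of $\omega$ loaded with size at least $8U$. While $|t_\omega|\ge2$, the subtree of $\omega$ splits from all other variables.

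**Lemma 1.** *For each sufficiently small $\theta>0$, there are $c_0\in(0,1]$ and $U_0$, with $c_0U_0^{2/5}\ge1$, such that the following holds. Let a non-leaf node $\omega$ be loaded with size $U\ge U_0$. Suppose that $\ell\le c_0U^{2/5}$ and that none of the next $\ell$ steps is a transfer. Then each of these steps has $\lambda>1$ and ends with $|t_\omega|\ge U/2$.*

**Proof.** Omit $\omega$ and write $z_i=t_{\omega i}$. Assume that initially $t=U$; the negative case is identical. Constants in $O(\cdot)$ do not depend on $\theta$, and $o(\cdot)$ refers to $U\to\infty$ with $\theta$ fixed.

We show by induction that $t$ decreases and that

$$U/2\le t\le U,\qquad \rho\le C_1U^{6/5},\qquad |y_i|,|z_i|\le U^{-1/2}\quad(i<t+2), \tag{4}$$

where $C_1$ is absolute. For $i<t+2$, these properties imply that the variables of the subtree of $\omega i$ other than $z_i$ have always split off and remain zero.

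*(i) One step.* Let $J=\{i:|t-i|<2\}$. The group $x=(t,y,(z_i)_{i\in J})$ splits off. On this group, $\phi$ agrees to third order with

$$\sum_{i\in J}p_i\,(y_i+z_i),\qquad p_i=b(t-i)\cos(\rho+i\pi/2).$$

Put $\eta=1/(1+\lambda)$ and $d=\theta\eta^3\rho^2$. Then

$$M^{-1}=\eta\big(I+O(\theta\eta)\big),\qquad s^1=-\eta x+O(\theta\eta+\theta\eta^2\rho).$$

Let $e_i$ be the sum of the unit vectors of $y_i$ and $z_i$. We have

$$\nabla^3\phi[s,s]=\sum_{i\in J}\Big(\nabla^2p_i[s,s]\,e_i+2\langle e_i,s\rangle\nabla^2p_i\,s+(y_i+z_i)\nabla^3p_i[s,s]\Big).$$

Here $\|s^1\|=O(\eta\rho)$ and $\langle e_i,s^1\rangle=O(\eta+\theta\eta^2\rho)$. It follows that

$$x^+=(1-\eta)x+dq+r,\qquad \|r\|=O\big(\theta\eta+\theta\eta^2\rho+dU^{-1/2}+d\theta\eta\big), \tag{5}$$

where $q=-\frac1{2\rho^2}\sum_{i\in J}\nabla^2p_i[x,x]\,e_i$ and $\|q\|=O(1)$.

Two consecutive indices satisfy $|t-i|\le1$. Since $\rho$ is homogeneous of degree one, their coefficients in $q$ are $\frac12\cos(\rho+i\pi/2)$. One of these exceeds $1/3$ in absolute value.

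*(ii) Steps with $d\ge32U$.* In this case $(\eta\rho)^2\ge d\ge32U$, so $\|r\|=d\cdot O(U^{-1/2}+\theta)$. For small $\theta$ and large $U$, (5) gives $|z_i^+|\ge d/4\ge8U$ for some $i\in J$. The step is thus a transfer. If $\lambda\le1$, then $d\ge\theta U^2/32\ge32U$. Hence all the steps under consideration have $d<32U$ and $\lambda>1$.

*(iii) Steps with $d<32U$.* Now $\eta^3\le128/(\theta U)$ and $(\eta\rho)^3=d\rho/\theta=O(U^{11/5}/\theta)$. Thus $\eta=o(1)$ and $\eta\rho=o(U^{3/4})$. By (5),

$$\|r\|=\eta U\big(O(\theta)+o(1)\big)\le\eta U/10.$$

Since $q$ has no $t$-component,

$$0.4\,\eta U\le t-t^+\le1.1\,\eta U. \tag{6}$$

Let $a$ and $q'$ be the $(t,y)$-parts of $(1-\eta)x+r$ and $q$. Then

$$(1-1.2\eta)\rho\le\|a\|\le\rho,\qquad \|q'\|\ge\tfrac13,\qquad \langle a,q'\rangle=O(U^{-1/2}+\eta U).$$

Young's inequality gives $2d|\langle a,q'\rangle|\le d^2/18+o(\eta\rho^2)$. Expanding $\|a+dq'\|^2$, we obtain

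$$(1-3\eta)\rho^2+d^2/18\le(\rho^+)^2\le\rho^2+O(U^2). \tag{7}$$

There are at most $U^{2/5}$ steps, so the bound on $\rho$ in (4) persists for a suitable $C_1$.

Until $i$ enters $J$, the subtree of $\omega i$ splits off at its minimizer, and the Taylor polynomial is even in $y_i$. Thus $y_i=z_i=0$ until then. Suppose that $i$ belongs to $J$ at the new iterate. The steps made since its entry have moved $t$ by less than $4$, so (6) gives $\sum\eta\le10/U$ over these steps. Each of them has $\eta\rho=O(U^{1/5})$, and hence $d+\|r\|=O(\eta U^{2/5})$. Summing in (5) gives $|y_i^+|,|z_i^+|=O(U^{-3/5})\le U^{-1/2}$.

*(iv) The lower bound on $t$.* Suppose that $t$ first falls below $U/2$ after $k\le\ell$ steps. By (6), these steps satisfy $0.45\le\sum\eta\le2$. Since $d\le64\rho$, (7) implies

$$\frac{1-3\eta}{(\rho^+)^2}\le\frac1{\rho^2+d^2/18}\le\frac1{\rho^2}-c\,\theta^2\eta^6.$$

Multiply each inequality by the product of the preceding factors $1-3\eta$, which is at least $e^{-7}$, and sum. This gives $\theta^2\sum\eta^6=O(U^{-2})$. Hölder's inequality gives $\sum\eta^6\ge0.45^6/k^5$. Hence $k\ge c(\theta U)^{2/5}$, which is impossible when $c_0$ is small. Finally, enlarge $U_0$ so that $c_0U_0^{2/5}\ge1$. $\square$

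A loaded node starts a *chain*: we follow that node, and at each transfer we pass to a loaded child. The chain *expires* when its current node, of size $U$, has made $\lfloor c_0U^{2/5}\rfloor$ steps without a transfer. By Lemma 1, up to that time the current node has $|t_\omega|\ge U/2$, and every step with $\lambda\le1$ is a transfer. A chain started at the root needs $N$ steps to reach a leaf.

### 3.2. The Global Lower Bound

We now attach copies of $G$ with different curvatures to one scalar variable. Define

$$Z(u)=\Big(\sum_{i\in\mathbb Z}\zeta(u-i)^2\Big)^{1/2},\qquad \psi(t)=\int_{-\infty}^t\frac{\zeta(u)}{Z(u)}\,du,\qquad \Psi(t)=\big(\psi(t-i)\big)_{i\in\mathbb Z}.$$

The function $Z$ is positive, even and $1$-periodic, while $\zeta$ is odd. So $\psi$ is smooth and vanishes outside $(-2,2)$. Moreover,

$$\|\Psi'\|=1,\qquad\langle\Psi',\Psi''\rangle=0,\qquad\|\Psi''\|\ge c. \tag{8}$$

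To see the last bound, note that on $[0,1]$ two entries of $\Psi'$ are $t/Z$ and $(t-1)/Z$. Their derivatives cannot vanish together, and compactness and periodicity give the claim.

Let $m$ be a power of two. For $0\le j\le\log_2m$, put $m_j=2^{-j}m$ and $\theta_j=2^{-j/2}\theta$. Let $V=C_2m^{7/4}$, with $C_2$ large. For each $j$ and each integer $5\le i\le V+2$, take a copy $X_{j,i}$ of the tree variables, with root scalar $z_{j,i}$. Define

$$F=\frac{t^2}2+\sum_{j,i}m_j^2\,G\!\Big(\frac{X_{j,i}}{\sqrt{m_j}}\Big)+\sum_{j,i}\theta_j\,\psi(t-i)\,\zeta(z_{j,i}).$$

Let $B\succeq I$ be the diagonal matrix with entry $1$ on $t$ and entries $m_j$ on $X_{j,i}$. Since $\sum_j\theta_j=O(\theta)$, for small $\theta$ we have

$$0.9B\preceq\nabla^2F\preceq1.1B,\qquad\|\nabla^4F\|\le1,\qquad F(x)\ge\tfrac13\|x\|^2,\qquad F(0)=0. \tag{9}$$

The orthogonality in (8) keeps the correction small in the $t$-direction, however long the step is.

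**Lemma 2.** *Let $\theta$ be sufficiently small, let $V/2\le t\le V$, and put $z_j=(z_{j,i})_{|t-i|<2}$. Assume $\|z_j\|\le1/V$ for all $j$. Put $\eta=1/(1+\lambda)$ and $\eta_j=1/(m_j+\lambda)$, and let $\sigma$ be the $t$-component of $s^1$. Then $-\sigma$ and $t-t^+$ both lie in $[\eta V/3,\,2\eta V]$, and on the same coordinates*

$$z_j^+=\lambda\eta_jz_j-\theta_j\eta_j\Big(\Psi+(t^+-t)\Psi'+\tfrac12\sigma^2\Psi''\Big), \tag{10}$$

*where $\Psi$ and its derivatives are evaluated at $t$.*

**Proof.** The variables $(t,(z_j)_j)$ split off. On them, $F$ agrees to third order with

$$\tfrac12t^2+\sum_j\Big(\tfrac12m_j\|z_j\|^2+\theta_j\langle\Psi(t),z_j\rangle\Big).$$

Elimination in a system $M(\tau,(v_j))=-(a,(a_j))$ gives

$$v_j=-\eta_j(a_j+\theta_j\tau\Psi'),\qquad \big(\eta^{-1}+O(\theta)\big)\tau=-a+\sum_j\theta_j\eta_j\langle\Psi',a_j\rangle. \tag{11}$$

In the first system, $a=t+O(\theta)$ and $a_j=m_jz_j+\theta_j\Psi$, so $\eta_j\|a_j\|=O(1)$. Therefore $\sigma=-\eta t(1+O(\theta))$. By (8), the other components $v_j^1$ of $s^1$ satisfy $\langle\Psi'',v_j^1\rangle=O(1)$.

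In the second system, $a_j=\frac12\theta_j\sigma^2\Psi''$ is orthogonal to $\Psi'$. Since $|\sigma|\|z_j\|\le2$,

$$a=\sum_j\theta_j\Big(\tfrac12\sigma^2\langle\Psi''',z_j\rangle+\sigma\langle\Psi'',v_j^1\rangle\Big)=O(\theta|\sigma|).$$

Thus $t^+-t=\sigma(1+O(\theta))$. Adding the two expressions for $v_j$ from (11) gives (10). $\square$

**Theorem 1.** *For all $L,D>0$ and $N\ge1$, there are a dimension $n$, a function $f\in C^\infty(\mathbb R^n)$ and a point $x_0$ satisfying Assumptions 1–3 such that, for every sequence $\lambda_k\ge0$, Algorithm 1 gives*

$$\min_{0\le k\le N}f(x_k)-f^*\ge c\,LD^4N^{-7/2}.$$

**Proof.** Fix $\theta$ small enough for the preceding results and for part (i) below. This fixes $c_0$ and $U_0$. We then choose $C_2$, and finally take $m$ to be the least power of two with $m\ge C_3N$, where $C_3$ is large. Run Algorithm 1 on $F$ from $t=V$, with all other variables zero.

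*(i) Lemma 2 applies until $t$ first falls below $V/2$.* We argue by induction. The variable $t$ decreases, and $X_{j,i}=0$ until $|t-i|<2$. If $|t-i|<2$ at the current iterate, the steps made since $t$ entered this interval satisfy $\sum\eta\le12/V$. For these steps $\sigma=O(1)$, so by (10) each increases $|z_{j,i}|$ by at most $O(\theta\eta)$. Hence $\|z_j\|=O(\theta/V)\le1/V$. The other variables of these copies have split off throughout and remain zero.

*(ii) Long steps load a copy.* Call a step from part (i) a *$j$-step* if $\eta\ge1/m_j$. Such a step has

$$\lambda<m_j,\qquad \eta_j\ge\frac1{2m_j},\qquad |\sigma|\ge\frac V{3m_j}\ge\frac{C_2}3.$$

For large $C_2$, the last term in the bracket of (10) dominates the other two. Since $z_j$ has at most four entries, some index $i$ satisfies

$$\frac{|z_{j,i}^+|}{\sqrt{m_j}}\ge c\,\theta_jV^2m_j^{-7/2}-1=c\,\theta C_2^2\,8^j-1\ge8^jU_0.$$

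So a $j$-step loads the root of a copy with index $j$, with size at least $8^jU_0$ in the scaled variables. That copy sees the parameter $\lambda/m_j$. Every further $j$-step made during the resulting chain is therefore a transfer.

*(iii) Counting long steps.* Suppose that $F(x_k)<V^2/12$ for some $k\le N$. By (9), all coordinates of $x_k$ are smaller than $V/2$ in absolute value. Let $k_1\le k$ be the first index with $t<V/2$. By Lemma 2, the first $k_1$ steps satisfy $\sum\eta\ge1/4$.

Fix $j$, and let $N_j$ be the number of $j$-steps among them. Start a chain at the first $j$-step. Whenever a chain expires, start another at the next $j$-step, and stop at time $k$. A chain containing $\kappa$ of the $j$-steps, including its initial one, reaches a size $U\ge8^{j+\kappa-1}U_0$. Thus

$$c_0U^{2/5}\ge2^{6(j+\kappa-1)/5}\ge\kappa\,2^{6j/5}.$$

If the chain expires, it has lasted at least $\frac12\kappa2^{6j/5}$ steps, and different chains occupy disjoint sets of steps. If it is still running at time $k$, then $x_k$ has a coordinate of size at least $U/2$, so $U<V$. Consequently,

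$$N_j\le2^{-6j/5}\big(2N+V^{2/5}\big).$$

Every step has either $\eta<1/m$ or $1/m_j\le\eta<2/m_j$ for some $j$. Since $\sum_j2^{-j/5}<8$,

$$\frac14\le\frac Nm+\sum_j\frac{2N_j}{m_j}\le\frac{33N}{m}+16\,C_2^{2/5}m^{-3/10}.$$

This is false for large $C_3$. Hence $F(x_k)\ge V^2/12$ for all $k\le N$.

*(iv) Scaling.* We have $F(x_0)=V^2/2$, so by (9) the initial level set has diameter at most $3V$. Put $\beta=D/(3V)$ and $f(x)=L\beta^4F(x/\beta)$, and scale the starting point by $\beta$. Assumptions 1–3 hold, and every error up to time $N$ is at least $LD^4/(972V^2)$. Finally, $V^2=O(N^{7/2})$. $\square$

**Remark 1.** The $O(k^{-5})$ bound in [1, Theorem 2] has a constant depending only on $L$ and $D$, so Theorem 1 contradicts it. The descent inequality in [1] is derived under the condition
$$\lambda_k\ge\max\{c_1\|\nabla f(x_k)\|^{2/3},\,c_2\|\nabla f(x_k)\|^{4/5},\,1\}.$$
It is then applied with $\lambda_k=c_2\|\nabla f(x_k)\|^{4/5}$, which violates this condition when the gradient is small.

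### 3.3. The Matching Upper Bound

We first bound the third derivative by the argument of Landau's classical inequality. The case $u=v$ is a version of the estimate used in [1,3,8].

**Lemma 3.** *Suppose that Assumptions 1 and 3 hold with $L=1$. With $A=\nabla^2f(x)$,*

$$\|\nabla^3f(x)[u,v]\|^2\le3\,\|u\|\,\|u\|_A\,\|v\|\,\|v\|_A.$$

**Proof.** For a unit vector $e$, let $\varphi(\tau)=\nabla^2f(x+\tau e)[u,v]$. Then $|\varphi|\le\frac32\|u\|_A\|v\|_A$, and $\varphi'$ is $\|u\|\|v\|$-Lipschitz. A central difference gives

$$|\varphi'(0)|\le\frac{3}{2\tau}\|u\|_A\|v\|_A+\frac\tau2\|u\|\|v\|.$$

Minimize over $\tau>0$. $\square$

Our potential is the gap between $f$ and its Moreau envelope:

$$W_\Lambda(x)=f(x)-f_\Lambda(x),\qquad f_\Lambda(x)=\min_z\Big\{f(z)+\frac{\|z-x\|^2}{2\Lambda}\Big\}.$$

Let $z$ be the minimizer and put $p=(x-z)/\Lambda$. The function $f_\Lambda$ is convex, and $\nabla f_\Lambda(x)=\nabla f(z)=p$ [15]. Convexity of $f$ gives $W_\Lambda(x)\ge\Lambda\|p\|^2/2$. It also shows that

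$$\frac{W_\Lambda(x)}\Lambda=\max_u\Big\{\frac{f(x)-f(x-\Lambda u)}\Lambda-\frac{\|u\|^2}2\Big\} \tag{12}$$

is nonincreasing in $\Lambda$.

**Lemma 4.** *Suppose that Assumptions 1 and 3 hold with $L=1$. For $\lambda>0$, put $h=1/\lambda$, $w=g-p$ and $\delta=\|w\|_{M^{-1}}$. There is an absolute $\varepsilon\in(0,\frac12]$ such that the conditions*

$$h\le\varepsilon\Lambda,\qquad h^4\|p\|^2\le\varepsilon\Lambda,\qquad h^2\delta^2\le\varepsilon \tag{13}$$

*imply*

$$W_\Lambda(x^+)\le W_\Lambda(x)-\frac{\delta^2}8,\qquad f(x^+)\le f(x)-\frac h{4\Lambda}W_\Lambda(x).$$

**Proof.** Let $E=\delta^2+h\Lambda\|p\|_A^2$, $u=M^{-1}p$ and $v=M^{-1}w$. Then $s^1=-u-v$, and

$$\|u\|\le h\|p\|,\qquad\|u\|_A\le h\|p\|_A\le\sqrt{\varepsilon E},\qquad\|v\|\le\sqrt h\,\delta,\qquad\|v\|_A\le\delta.$$

By Lemma 3 and (13),

$$\|s^2\|_M\le\tfrac12\sqrt h\,\|\nabla^3f(x)[s^1,s^1]\|\le\sqrt3\big(h^{5/2}\|p\|\|p\|_A+h\delta^2\big)\le2\sqrt{3\varepsilon E}.$$

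Assumption 3 gives $\langle w,p\rangle\ge\frac23\Lambda\|p\|_A^2$. Since $u=hp-hM^{-1}Ap$,

$$\langle w,u\rangle=h\langle w,p\rangle-h\langle v,Ap\rangle\ge\tfrac23h\Lambda\|p\|_A^2-\sqrt\varepsilon\,E. \tag{14}$$

Write $s=s^1+s^2$. By (2) and the convexity of $f_\Lambda$,

$$W_\Lambda(x^+)-W_\Lambda(x)\le\langle w,s\rangle+\tfrac34\|s\|_A^2\le-\tfrac14\delta^2-\tfrac23h\Lambda\|p\|_A^2+O(\sqrt\varepsilon E)\le-\frac E8$$

for small $\varepsilon$. This proves the first claim.

Next, let $\nu=\|g\|_{M^{-1}}$. By (14), $\nu^2\ge\delta^2+2\langle w,u\rangle\ge E/2$. Thus $\|s^2\|_M=O(\sqrt\varepsilon\,\nu)$, and (2) gives $f(x^+)\le f(x)-\nu^2/8$. The lower bound in (2) also gives

$$W_\Lambda(x)\le\tfrac12\big\langle g,(\tfrac23A+\Lambda^{-1}I)^{-1}g\big\rangle\le\frac\Lambda{2h}\nu^2,$$

because $\frac23A+\Lambda^{-1}I\succeq(h/\Lambda)M$. The second claim follows. $\square$

**Theorem 2.** *Suppose that Assumptions 1–3 hold. There is a sequence $\lambda_k>0$, depending on $f$ and $x_0$, for which $f(x_k)$ is nonincreasing and*

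$$f(x_k)-f^*\le C\,LD^4k^{-7/2}\qquad(k\ge1).$$

**Proof.** By scaling, let $L=D=1$. We proceed in stages $j=0,1,\dots$, with

$$\Gamma=2^{-j},\qquad\bar h=\Gamma^{-5/7},\qquad\Lambda=\Gamma^{-6/7}/\varepsilon.$$

A stage begins with $W_\Lambda\le\Lambda\Gamma^2/2$ and ends as soon as $W_\Lambda\le\Lambda\Gamma^2/8$. The starting condition holds for $j=0$ because $W_\Lambda(x_0)\le f(x_0)-f^*\le1$. By (12), it then holds for every later stage.

Within a stage, take the largest $h\le\bar h$ with $h^2\delta^2\le\varepsilon$. It exists because $h\delta$ is continuous and nondecreasing in $h$ and tends to zero with $h$. As long as $W_\Lambda\le\Lambda\Gamma^2/2$, we have $\|p\|\le\Gamma$, and so (13) holds. By induction, Lemma 4 applies throughout the stage, and neither $W_\Lambda$ nor $f$ increases.

In particular, $\|x-x^*\|\le1$. Testing the envelope at $x+\tau(x^*-x)$ with $\tau=\Gamma^{1/7}$ gives

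$$f(x)-f^*\le\frac{W_\Lambda(x)}\tau+\frac\tau{2\Lambda}\le\frac\Gamma\varepsilon.$$

A step with $h=\bar h$ lowers $f$ by at least $\bar h\Gamma^2/32$. A step with $h<\bar h$ has $h^2\delta^2=\varepsilon$, so it lowers $W_\Lambda$ by at least $\varepsilon/(8\bar h^2)$. The number of steps in the stage is therefore

$$O\Big(\frac1{\bar h\Gamma}+\Lambda\Gamma^2\bar h^2\Big)=O(\Gamma^{-2/7}).$$

Summing over the stages, the error is at most $2^{-j}/\varepsilon$ after $O(2^{2j/7})$ steps. $\square$

### 3.4. Strongly Convex Functions

We finally consider well-conditioned functions, which satisfy

$$\mu I\preceq\nabla^2f(x)\preceq\tfrac32\mu I\qquad\text{for all }x. \tag{15}$$

By the estimate following (2), five Newton steps halve the distance to $x^*$ from any starting point.

**Theorem 3.** *Let $L,\mu,R>0$, and suppose that $Q=LR^2/\mu$ exceeds a sufficiently large absolute constant.*

*(a) In some dimension, there are a function $f$ satisfying Assumption 1 and (15) and a point $x_0$ with $\|x_0-x^*\|=R$ such that every sequence $\lambda_k\ge0$ gives $\|x_k-x^*\|\ge R/2$ for all $k\le cQ^{1/5}$.*

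*(b) For every $f$ satisfying Assumption 1 and (15) and every $x_0$ with $\|x_0-x^*\|\le R$, some sequence $\lambda_k>0$ gives $\|x_k-x^*\|\le\sqrt{\mu/L}<R/2$ for some $k\le CQ^{1/5}$.*

**Proof.** (a) Put $U=\sqrt Q$ and $N=\lfloor c_0U^{2/5}\rfloor$. Run Algorithm 1 on $G$ with the root loaded with size $U$. The chain cannot expire before step $N$, so each iterate up to that time has norm at least $U/2$. Take $f(x)=\frac\mu{0.9}\beta^2G(x/\beta)$ with $\beta=\sqrt{\mu/L}$. By (3), this function satisfies Assumption 1 and (15).

(b) By scaling and translation, let $L=\mu=1$ and $x^*=0$. Write $\rho=\|x\|$. Then $\langle g,x\rangle\ge\rho^2$ and $\|g\|\le\frac32\rho$, and Lemma 3 gives $\|\nabla^3f\|=O(1)$. A step with $\lambda=1/h\ge1$ therefore satisfies

$$x^+=x-hg+O(h^2\rho+h^3\rho^2). \tag{16}$$

For large $\rho$ we use two steps. The first reaches a point where the next correction is almost orthogonal to $x$. Apply the mean value theorem to $\tau\mapsto\nabla^2f(x-\tau g)[g,x]$, which is $O(\rho^2)$. It gives $\tau\in(0,\rho^{-3/4})$ with

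$$\nabla^3f(x-\tau g)[g,g,x]=O(\rho^{11/4}).$$

By (16), the step with $\lambda=1/\tau$ leads to $y=x-\tau g+O(\rho^{-1/4})$. Hence

$$\nabla^3f(y)[g,g,x]=O(\rho^{11/4}),\qquad\nabla f(y)=g+O(\rho^{1/4}).$$

From $y$, take a step with $h=\gamma\rho^{-2/5}$, where $\gamma\le1$ is a small constant. Then

$$s^1=-h\big(g+O(\rho^{3/5})\big),\qquad s^2=-\tfrac12h^3\big(\nabla^3f(y)[g,g]+O(\rho^{8/5})\big).$$

As $\rho\to\infty$, it follows that

$$\langle x,s^2\rangle=O(h^3\rho^{11/4})=o(h\rho^2),\qquad\|s^2\|^2=O(h^6\rho^4)=O(\gamma^5h\rho^2).$$

The new point is $y^+=x-(\tau+h)g+s^2+o(h\rho)$, and $\tau\le h$ for large $\rho$. Thus

$$\|y^+\|^2\le\rho^2-h\rho^2\big(2-O(\gamma^5)-o(1)\big)\le(1-h)\rho^2,$$

provided that $\gamma$ is small and $\rho$ exceeds an absolute constant $\rho_0$. Each such pair of steps lowers $\rho^{2/5}$ by at least $\gamma/5$. So $O(Q^{1/5})$ steps give $\rho\le\rho_0$. From there, (16) with a small constant $h$ gives $\|x^+\|^2\le(1-h)\rho^2$, and $O(1)$ further steps give $\rho\le1$. $\square$

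## 4. Results

No choice of nonnegative regularization parameters gives the Chebyshev–Halley iteration of [1] a dimension-free rate better than $k^{-7/2}$ on problem (1). For functions in all dimensions satisfying Assumptions 1–3, Theorems 1 and 2 give the exact order

$$\sup_{f,\,x_0}\ \inf_{\lambda_0,\dots,\lambda_{N-1}\ge0}\ \min_{k\le N}\big(f(x_k)-f^*\big)=\Theta\big(LD^4N^{-7/2}\big).$$

Newton's method has error at most $(2/3)^NLD^4$ on the same class. The correction thus turns linear convergence into polynomial convergence in the worst case. By Theorem 3, it also forces a polynomial number of steps on some functions with condition number at most $3/2$.

These results have three limitations. The examples have very large dimension, which depends on $N$ or $Q$. The parameters in the upper bounds use a proximal point or the minimizer, so they certify sharpness but are not practical rules. Finally, the lower bound of Theorem 1 applies to the whole class considered in [1], but we do not determine whether $k^{-7/2}$ is attainable there without Assumption 3.
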